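\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\title{Memoryless BFGS on a nonsmooth convex function:\\
two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two theorems of Asl and
Overton~\cite{AO2026} on memoryless BFGS (L-BFGS-1) with an Armijo--Wolfe line
search, applied to $f(x)=a\abs{x^{(1)}}+\sum_{i=2}^n x^{(i)}$.
For the scaled method with $a\ge\sqrt{3(n-1)}$, one derivative bound shows both
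that the iteration never stops and that its absolute normalized directions
converge, at an explicit rate.

For the unscaled method, success follows from two uses of the secant equation.
Neither the matrix nor the search direction has to be computed, and the same
argument works for every memory size.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In two papers~\cite{AO2021,AO2026}, Asl and Overton showed that scaling can
decide whether memoryless BFGS detects the unboundedness of
\begin{equation}
 f(x)=a\abs{x^{(1)}}+\sum_{i=2}^n x^{(i)},\qquad
 n\ge2,\quad r:=n-1,\quad a>0.
 \label{eq:model}
\end{equation}
This is the maximum of two linear functions. Off the hyperplane $x^{(1)}=0$,
which we call the kink, its gradient takes just two values:
\begin{equation}
 g(x)=\begin{bmatrix}a\sgn(x^{(1)})\\ \one\end{bmatrix},
 \qquad \one=(1,\ldots,1)^T\in\R^r.
 \label{eq:gradient}
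\end{equation}

Theorem~2.1 of~\cite{AO2026} states that the absolute normalized directions of
the scaled method converge for $a\ge\sqrt{3r}$, improving the range
$a\ge2\sqrt r$ of~\cite[Theorem~3.1]{AO2021}. Its proof takes an invariant
interval for a scalar recurrence from~\cite[Lemma~2.1 and Appendix~A]{AO2021},
factors the distance to the fixed point, and bounds the factor by compactness.
In Section~\ref{sec:scaled} we keep their idea of contracting toward the fixed
point, but we work on an interval \emph{centered} at that point. The mean value
theorem then gives invariance and convergence together, and none of those three
steps is needed.

Theorem~3.1 of~\cite{AO2026} states that the unscaled method always succeeds.
Its proof computes the matrix entrywise, derives a rational recurrence for the
directions, and extracts from it the bound $-g_k^Ts_k>r$ on the predicted
decrease. In Section~\ref{sec:unscaled} we obtain that bound without these
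computations. The secant equation splits the predicted decrease into two terms,
one positive and the other at least~$r$.

The closest other work concerns full BFGS on a maximum of two affine functions.
Lewis and Zhang~\cite{LZ2015} proved that it cannot stall at a nonstationary
point, and Xie and W\"achter~\cite{XW2017} proved that it terminates
on~\eqref{eq:model}. The idea of constraining a step by the existence of the
next two is in~\cite[Lemma~IV.1]{XW2017} and is also used in~\cite{AO2026}.
Our inequality~\eqref{eq:uphill} appears in other notation as (IV.2) of the
former paper and (3.7) of the latter. What we add in Section~\ref{sec:unscaled}
is the use of the splitting~\eqref{eq:split}. No result from these papers is
assumed below.

\subsection{The scaled and unscaled methods}

The iteration begins at any $x_0$ off the kink, with direction $d_0=-g_0$, where
$g_k:=g(x_k)$. Once the line search has returned $t_k>0$, set
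\[
 s_k=t_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k.
\]
The next direction is $d_{k+1}=-H_{k+1}g_{k+1}$, where
(see~\cite[Section~7.2]{NW2006})
\begin{equation}
 H_{k+1}=V_k^TH_{k+1}^0V_k+\frac{s_ks_k^T}{s_k^Ty_k},\qquad
 V_k=I-\frac{y_ks_k^T}{s_k^Ty_k}.
 \label{eq:update}
\end{equation}
The \emph{unscaled} method takes $H_{k+1}^0=I$. The \emph{scaled} method takes
$H_{k+1}^0=\gamma_{k+1}I$ with $\gamma_{k+1}=s_k^Ty_k/y_k^Ty_k$.

\subsection{The line search and elementary facts}
\label{sec:linesearch}

Fix $0<c_1<c_2<1$. We call $t_k>0$ an Armijo--Wolfe step if $x_{k+1}$ is off the
kink and
\begin{align}
 f(x_{k+1})&\le f(x_k)+c_1g_k^Ts_k,\label{eq:armijo}\\
 g_{k+1}^Td_k&\ge c_2g_k^Td_k.\label{eq:wolfe}
\end{align}
When there is no such step, the method \emph{terminates}. In the terminology
of~\cite{AO2021,AO2026}, it \emph{succeeds} if it terminates or if
$f(x_k)\to-\infty$, and it \emph{fails} in the remaining case.

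If $g_k^Td_k<0$, then~\eqref{eq:wolfe} gives $y_k^Td_k>0$. The symmetric matrix
$H_{k+1}$ is then positive definite: both terms in~\eqref{eq:update} are
positive semidefinite, and $v^TH_{k+1}v=0$ forces $s_k^Tv=0$ and $v=V_kv=0$.
By induction, every $d_k$ is a descent direction. Moreover $V_ky_k=0$, and since
$y_k\ne0$ the two gradients alternate. Thus, for as long as the method runs,
\begin{equation}
 y_k^Td_k>0,\qquad H_{k+1}y_k=s_k,\qquad g_{k+2}=g_k,\qquad y_{k+1}=-y_k.
 \label{eq:facts}
\end{equation}
The second relation is the secant equation.

Let $\bar g_k$ be the value of~\eqref{eq:gradient} other than $g_k$.
\emph{If $\bar g_k^Td_k\ge0$, an Armijo--Wolfe step exists.}
Indeed, along $x_k+td_k$ the inactive linear piece then overtakes the active one
at some $t=\tau>0$. Condition~\eqref{eq:wolfe} holds for all $t>\tau$,
and~\eqref{eq:armijo} is strict at $\tau$, so it holds slightly beyond.
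At termination, therefore, both pieces decrease along $d_k$, and $f$ is
unbounded below on that ray.

\section{Convergence of the directions of scaled L-BFGS-1}
\label{sec:scaled}

For completeness we first derive the recurrence
of~\cite[equations~(27) and~(28)]{AO2021}. Put $\sigma_k=\sgn(x_k^{(1)})$ and
suppose that
\begin{equation}
 d_k=-\delta_k\begin{bmatrix}\sigma_k\\ \beta_k\one\end{bmatrix},
 \qquad \delta_k>0,
 \label{eq:form}
\end{equation}
as holds for $k=0$ with $\delta_0=a$ and $\beta_0=1/a$. If a step is accepted,
write $u_k=t_k\delta_k=\abs{s_k^{(1)}}$. Then $y_k=(-2a\sigma_k,0,\ldots,0)^T$
and $s_k^Ty_k=2au_k$, so $\gamma_{k+1}=u_k/(2a)$, and~\eqref{eq:update} gives
\begin{equation}
 V_k=\begin{bmatrix}0&-\sigma_k\beta_k\one^T\\ 0&I\end{bmatrix},\qquad
 d_{k+1}=-\gamma_{k+1}\begin{bmatrix}0\\ (1+r\beta_k^2)\one\end{bmatrix}
 +\gamma_{k+1}(a-r\beta_k)\begin{bmatrix}\sigma_k\\ \beta_k\one\end{bmatrix}.
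 \label{eq:next}
\end{equation}
When $\beta_k<a/r$, a step does exist, because
$\bar g_k^Td_k=\delta_k(a-r\beta_k)>0$. As $\sigma_{k+1}=-\sigma_k$, the new
direction then has the form~\eqref{eq:form} again, with
\begin{equation}
 \delta_{k+1}=\frac{a-r\beta_k}{2a}\,u_k,\qquad
 \beta_{k+1}=T(\beta_k),\qquad
 T(\beta):=\frac{1+r\beta^2}{a-r\beta}-\beta.
 \label{eq:scalar}
\end{equation}

\begin{theorem}[{\cite[Theorem~2.1]{AO2026}}, with an explicit rate]
\label{thm:scaled}
Suppose that $a\ge\sqrt{3r}$, and set
\[
 b=\frac{a-\sqrt{a^2-3r}}{3r}=\frac1{a+\sqrt{a^2-3r}},\qquad
 \kappa=\max\Bigl\{1-\frac r{a^2},\ \frac14+\frac{9r}{4a^2}\Bigr\}\le1.
\]
The iterates $\beta_0=1/a$, $\beta_{k+1}=T(\beta_k)$ lie in $(0,1/a]$ and satisfy
\[
 \abs{\beta_k-b}\le\kappa^k(\beta_0-b)\longrightarrow0.
\]
\end{theorem}

\begin{proof}
From~\eqref{eq:scalar},
\begin{equation}
 T(\beta)-\beta=\frac{3r\beta^2-2a\beta+1}{a-r\beta},\qquad
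 T'(\beta)=\frac{a^2+r}{(a-r\beta)^2}-2,
 \label{eq:derivative}
\end{equation}
so $T(b)=b$. Let $J$ be the closed interval with center $b$ and right endpoint
$\beta_0$. Since $1/(2a)<b\le1/a$, we have $J\subset(0,1/a]$. On $J$, therefore,
$2a/3\le a-r\beta\le a$, which gives $\abs{T'}\le\kappa$. By the mean value
theorem, $\abs{T(\beta)-b}\le\kappa\abs{\beta-b}$ on $J$. Hence $T(J)\subset J$,
and the bound follows by induction. It tends to zero because $\kappa<1$ unless
$a^2=3r$, in which case $\beta_0=b$.
\end{proof}

Since $1/a<a/r$, it follows that with any Armijo--Wolfe line search the scaled
method runs forever, that~\eqref{eq:form} holds throughout, and that
$\abs{d_k^{(i)}/d_k^{(1)}}=\beta_k\to b$ for $i\ge2$. We also recover the
failure guarantees drawn from the theorem in~\cite[Section~2]{AO2026}. Their
proof is a condensed form of the arguments there and
in~\cite[Section~3]{AO2021}.

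\begin{corollary}
\label{cor:failure}
Suppose that $a\ge\sqrt{3r}$ and that either
\textup{(i)}~$c_1>rb/(a+rb)$, or \textup{(ii)}~$t_k\le2$ for all $k\ge1$.
Then the iterates of scaled L-BFGS-1 converge to a point of the kink, so the
method fails.
\end{corollary}

\begin{proof}
Let $\xi_k=\abs{x_k^{(1)}}$. Each step crosses the kink, so
$u_k=\xi_k+\xi_{k+1}$ and $f(x_{k+1})=f(x_k)+g_k^Ts_k+2a\xi_{k+1}$.
As $g_k^Ts_k=-(a+r\beta_k)u_k$, condition~\eqref{eq:armijo} reads
\begin{equation}
 \xi_{k+1}\le\theta_k(\xi_k+\xi_{k+1}),\qquad
 \theta_k:=(1-c_1)\frac{a+r\beta_k}{2a}<\frac23.
 \label{eq:theta}
\end{equation}
Assumption (i) says that $\lim\theta_k<1/2$, whence
$\limsup\xi_{k+1}/\xi_k<1$. Under (ii), \eqref{eq:scalar} gives
$\limsup u_{k+1}/u_k\le1-rb/a<1$. In both cases $\sum u_k<\infty$. The $\beta_k$
are bounded, so $\sum\norm{s_k}<\infty$ and $x_k$ converges. The limit is on the
kink because $\xi_k\le u_k\to0$.
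\end{proof}

Assumption (ii) holds for the bracketing search of~\cite[Algorithm~2]{AO2021}.
That search starts at $t=1$, doubles $t$ as long as the Armijo condition holds
and the Wolfe condition fails, and bisects once the Armijo condition has failed.
It stops because the acceptable steps form an interval of positive length that
every bracket contains. By~\eqref{eq:theta} and~\eqref{eq:scalar},
$\xi_{k+1}<\frac23u_k\le2\delta_{k+1}$. So at iteration $k+1$ the trial step
$t=2$ crosses the kink and satisfies the Wolfe condition, and no longer step is
tried.

The threshold $\sqrt{3r}$ cannot be lowered. If $a^2<3r$, the first numerator
in~\eqref{eq:derivative} is at least $\varepsilon=1-a^2/(3r)>0$, so $\beta_k$
grows by at least $\varepsilon/a$ per iteration until $\beta_k\ge a/r$. If
another step is then accepted, \eqref{eq:next} shows that $d_{k+1}$ does not
point toward the kink, and the method terminates.

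\section{Success of unscaled L-BFGS-1 from the secant equation}
\label{sec:unscaled}

This section is independent of Section~\ref{sec:scaled}.

\begin{theorem}[{\cite[Theorem~3.1]{AO2026}}]
\label{thm:unscaled}
For every $a>0$, every $x_0$ with $x_0^{(1)}\ne0$ and every Armijo--Wolfe line
search, unscaled L-BFGS-1 succeeds on~\eqref{eq:model}. Specifically, either it
terminates with a direction along which $f$ is unbounded below, or
$f(x_N)\le f(x_0)-c_1rN$ for all $N\ge0$.
\end{theorem}

\begin{proof}
Termination was dealt with in Section~\ref{sec:linesearch}, so assume that the
run is infinite. By~\eqref{eq:facts}, every step ends uphill:
\begin{equation}
 g_{k+1}^Ts_k=g_{k+1}^TH_{k+1}y_k=-d_{k+1}^Ty_k=d_{k+1}^Ty_{k+1}>0.
 \label{eq:uphill}
\end{equation}
Since $g_{k+2}=g_k$, the same inequality one step later gives $g_k^Td_{k+1}>0$.
Now write the secant equation as $-s_k=d_{k+1}+H_{k+1}g_k$ and multiply by
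$g_k^T$:
\begin{equation}
 -g_k^Ts_k=g_k^Td_{k+1}+g_k^TH_{k+1}g_k>\norm{V_kg_k}^2\ge r.
 \label{eq:split}
\end{equation}
The first inequality uses~\eqref{eq:update} with $H_{k+1}^0=I$. The second holds
because $V_kg_k$ differs from $g_k$ by a multiple of $y_k$, so its last $r$
entries still equal~$1$. By~\eqref{eq:armijo}, each step lowers $f$ by more
than $c_1r$.
\end{proof}

The proof shows where scaling matters. With $H_{k+1}^0=\gamma_{k+1}I$, the lower
bound in~\eqref{eq:split} becomes $\gamma_{k+1}r$, which shrinks with the step.

It also shows that the memory size plays no role. Let $L$ be the line of vectors
whose last $r$ entries equal~$1$; it contains both gradients. Each $V_j$ maps
$L$ into $L$. Hence the property that $v^THv\ge r$ for all $v\in L$, which holds
for $H=I$, is preserved by every update
$H\mapsto V_j^THV_j+s_js_j^T/s_j^Ty_j$. Positive definiteness is preserved as
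before, and the most recent update supplies the secant equation. Thus
\eqref{eq:facts}, \eqref{eq:uphill} and the bound $-g_k^Ts_k>r$ remain valid,
and Theorem~\ref{thm:unscaled} holds for unscaled L-BFGS with any number
$m\ge1$ of stored pairs.

\end{document}
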